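# Near-Optimal Estimation of the Best Error in a Class with Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How many labels does it take to estimate $\nu$, the error of the best union of $k$ intervals, under arbitrary label noise? Blum and Hu (2018) showed that $O(\varepsilon^{-6}\log(1/\varepsilon))$ selected labels give accuracy $\varepsilon$ for every $k$. We determine the answer up to logarithmic factors in all parameters. With $N$ labels, our algorithm ("PartiRisk") has squared error $\tilde{O}(\min\{1,\nu+k/N\}/N)$, and we prove a matching minimax lower bound. In particular, $\tilde O(\varepsilon^{-2})$ labels suffice. The algorithm adapts the two-stage method of Morimoto, Goldin and Ho (2025) for means. Its first stage learns a stratification. Its second stage ("SeamSampler") writes a penalized version of $\nu$ as a sum of population means, whose variances are controlled by the error of the first stage. The same subroutine estimates the best error of Lipschitz regression with $\tilde O(\varepsilon^{-2})$ labels, where the previous bound was also $\tilde O(\varepsilon^{-6})$.

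## 1 Introduction

Before paying for a training set, an analyst may want to know how well a hypothesis class can fit the population. The classical approach is to fit the class and report the training error. This needs a sample that grows with the class: a union of $k$ intervals fits any $k$ distinct points perfectly, even if their labels are coin flips.

An analyst who chooses which points to label can avoid this dependence. Blum and Hu (2018) estimate the best error $\nu$ of unions of $k$ intervals to within $\varepsilon$ using $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels. Backurs, Blum and Gupta (2020) obtain the same bound for Lipschitz regression. Estimating the bias of a coin gives a lower bound of $\Omega(\varepsilon^{-2})$. To our knowledge, the correct exponent has remained open for both problems.

We settle it using an idea from mean estimation. Morimoto, Goldin and Ho (2025) spend half of their labels on learning a classifier, and stratify by its predictions. The classifier's error bounds the average within-stratum variance, and hence the error in estimating $\mathbb E[Y]$. Their rate depends on $\nu$, but they do not consider estimating $\nu$.

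There are two obstacles to transferring this idea. First, $\nu$ is a minimum of many means, so sampling noise creates a bias that grows with $k$. Second, the best prediction at one point can depend on distant labels. We therefore halve the population recursively and record the cost of joining the two halves at each step. Each such *seam cost* turns out to be as stable under sampling as a single mean, however complicated the optimal solutions on the two sides are.

### 1.1 Summary of Contributions

We make four contributions. First, given a classifier with error $\Sigma$, SeamSampler estimates the optimal value of a convex penalized risk on the line with squared error $\tilde O(\Sigma/N)$ (Theorem 1). Second, by learning that classifier, PartiRisk estimates $\nu$ with squared error $\tilde O(\min\{1,\nu+k/N\}/N)$ (Theorem 3). Thus accuracy $\varepsilon$ takes
$$\tilde O\Big(\frac{\nu}{\varepsilon^2}+\min\Big\{\frac{\sqrt k}{\varepsilon},\frac1{\varepsilon^2}\Big\}\Big)$$
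labels. Third, we lower the exponent from 6 to 2 in the original settings of Blum and Hu and of Backurs, Blum and Gupta (Corollaries 1 and 2). Fourth, we show that the rate of PartiRisk is minimax optimal up to logarithms (Theorem 4). At least one logarithm is necessary (Theorem 2), so estimating $\nu$ is strictly harder than estimating a mean.

## 2 Related Work

Two lines of work meet here. The first is property testing. Estimating $\nu$ is the problem of distance approximation, or tolerant testing (Parnas, Ron and Rubinfeld, 2006). For unions of intervals, Balcan et al. (2012) distinguish $\nu=0$ from $\nu\ge\varepsilon$ with $O(\varepsilon^{-4})$ labels. Hanneke and Yang (2018) and Chen et al. (2026) extend their techniques. The closest works are Blum and Hu (2018) and Backurs, Blum and Gupta (2020). We borrow from them the division of the line into blocks that can be optimized separately, and the choice of offset used in Corollary 2.

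The second is variance reduction. We take the two-stage design from Morimoto, Goldin and Ho (2025), although our proofs do not rely on their theorems. We use the strata through a difference estimator (Cassel, Särndal and Wretman, 1976): subtract a prediction that is constant on each stratum, sample the residual, and add the prediction back. Telescoping over sample sizes is multilevel Monte Carlo (Heinrich, 1998; Giles, 2008), and telescoping over two indices is due to Haji-Ali, Nobile and Tempone (2016). Our new ingredient is the stability of seam costs (Lemmas 1 and 2). Its exchange argument is in the spirit of the ripple theorem of Granot and Veinott (1985).

## 3 Notation and Problem Setups

Throughout, $c,C>0$ are absolute constants that may change from line to line. The notation $\tilde O$ hides powers of $\log N$, $\log(1/\varepsilon)$ and $\log(1/\delta)$. It hides no dependence on $k$.

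### 3.1 Main Setup

Let $(X,Y)$ have any distribution on $\mathbb R\times\{0,1\}$. For $k\ge1$, let $\mathcal C_k$ contain the indicators of unions of at most $k$ intervals. Define
$$\mathrm{er}(h)=\Pr(h(X)\ne Y),\qquad \nu=\inf_{h\in\mathcal C_k}\mathrm{er}(h).$$
The analyst knows the distribution of $X$; Corollary 1 removes this assumption. A label request at $x$ returns an independent draw of $Y$ given $X=x$. An estimator may make $N$ requests adaptively.

Write $X=F^{-1}(U)$, where $F^{-1}$ is the quantile function, $U$ is uniform on $[0,1]$, and $Y$ is independent of $U$ given $X$. Replacing $X$ by $U$ does not change $\nu$. Intervals in $X$ pull back to intervals in $U$. Conversely, if a classifier on $U$ takes both values on an atom of $X$, using the better constant there increases neither its error nor its number of intervals. We therefore work with $U$.

### 3.2 Setup for the Subroutine, SeamSampler

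In a *chain problem*, $[0,1]$ is divided into finitely many intervals called *blocks*. Each block is divided into $2^S$ *cells* of equal length. Repeatedly halving the blocks gives *nodes* of depths $0,\dots,S$. We identify a node $P$ with its set of cells and write $w(P)$ for its length. The nodes of each depth partition $[0,1]$.

Let $\ell(t,y)$ be a bounded loss for a prediction $t\in[0,1]$. Here $Y$ may be real-valued. Each cell $i$ has a known continuous convex penalty $\chi_i$. Adjacent cells $i,i+1$ in a block have a known convex, lower semicontinuous penalty $\psi_i:\mathbb R\to[0,\infty]$ with $\psi_i(0)=0$. For continuous cell costs $\phi=(\phi_i)$, define
$$\mathrm{val}_P(\phi)=\min_{h\in[0,1]^P}\Big\{\sum_{i\in P}\big(\phi_i(h_i)+\chi_i(h_i)\big)+\sum_{i,i+1\in P}\psi_i(h_{i+1}-h_i)\Big\}.$$
The true costs are $f_i(t)=\mathbb E[\ell(t,Y)\mathbf 1\{U\in i\}]$. The target is $V=\sum_{\text{blocks }P}\mathrm{val}_P(f)$.

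If $P$ has halves $P^-$ and $P^+$, its *seam cost* is
$$\Gamma_P(\phi)=\mathrm{val}_P(\phi)-\mathrm{val}_{P^-}(\phi)-\mathrm{val}_{P^+}(\phi).$$
For a single cell, set $\Gamma_P=\mathrm{val}_P$. By telescoping,
$$\sum_{\text{blocks }P}\mathrm{val}_P(\phi)=\sum_{\text{nodes }P}\Gamma_P(\phi).\tag{1}$$

**Assumption 1 (Baseline).** There is a known decomposition $\ell(t,y)=b(t,u)+r(t,u,y)$ into bounded functions that are convex and continuous in $t$. For some function $\rho(u,y)$, we have $|r|\le\rho$, and $r$ is $2\rho$-Lipschitz in $t$. We write $\Sigma=\mathbb E[\rho(U,Y)^2]$.

For binary $Y$, take $\ell(t,y)=|t-y|=t+(1-2t)y$. Any predictor $\eta_0:[0,1]\to[0,1]$ gives a baseline:
$$b=t+(1-2t)\eta_0(u),\qquad r=(1-2t)(y-\eta_0(u)),\qquad \rho=|y-\eta_0(u)|.\tag{2}$$
If $\eta_0$ predicts the stratum means of a stratification, $\Sigma$ is the average within-stratum variance. If $\eta_0$ is a classifier, $\Sigma$ is its error.

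Let $f_i^0(t)=\mathbb E[b(t,U)\mathbf 1\{U\in i\}]$, which requires no labels. Given $m\ge1$ independent labeled points with $U_j$ uniform on a node $P$, define, for $i\in P$,
$$f_i^m(t)=f_i^0(t)+\frac{w(P)}m\sum_{j=1}^m r(t,U_j,Y_j)\mathbf 1\{U_j\in i\}.$$
These estimated costs are convex and unbiased.

## 4 Our Algorithms and Performance Guarantees

We begin with the subroutine. Full proofs appear in the Appendix.

### 4.1 PartiRisk Subroutine: SeamSampler

The subroutine starts from the baseline value and corrects its seam costs. It examines many nodes coarsely and a few nodes accurately.

> **Algorithm 1: SeamSampler**
>
> **Require:** a chain problem, a baseline, and a label budget $N\ge0$.
>
> 1. Compute $V^0=\sum_{\text{blocks }P}\mathrm{val}_P(f^0)$.
> 2. Let $D\ge0$ be the largest integer with $(S+1)D2^{D-1}\le N$. Set $m_0=0$ and $m_l=2^{l-1}$ for $l\ge1$.
> 3. For each depth $s=0,\dots,S$ and level $l=1,\dots,D$, repeat independently $2^{D-l}$ times:
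>    - Draw a node $P$ of depth $s$ with probability $w(P)$.
>    - Label $m_l$ independent uniform points of $P$.
>    - Record $\big(\Gamma_P(f^{m_l})-\Gamma_P(f^{m_{l-1}})\big)/w(P)$, where the second term uses the first $m_{l-1}$ points.
> 4. Let $\bar\Delta_{s,l}$ be the average of the records for $(s,l)$.
>
> **Output:** $\widehat V=V^0+\sum_{s,l}\bar\Delta_{s,l}$.

**Theorem 1.** *Under Assumption 1, SeamSampler uses at most $N$ labels. With $\kappa=S+\log_2(2N+2)$,*
$$\mathbb E(\widehat V-V)^2\le C\kappa^4\,\frac{\Sigma}{N+1}.$$

The bound depends on neither the penalties nor the number of blocks. The requests do not depend on the penalties either, so one set of labels can serve many penalties.

A mean can be estimated with squared error $O(1/N)$. The next result shows that an optimal value cannot.

**Theorem 2 (Lower Bound for Chain Problems).** *Let $N$ be sufficiently large and $k\ge N$. Consider distributions with $X$ uniform on $[0,1]$ and $\Pr(Y=1\mid X)$ constant on each of $k$ equal intervals. For every estimator $\widehat\nu$, there is such a distribution under which*
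$$(\widehat\nu-\nu)^2\ge c\,\frac{\log N}{N}$$
*with probability at least $0.4$.*

In this example $\nu=V$, with the $k$ intervals as blocks, $S=0$, and no penalties.

### 4.2 PartiRisk

The main algorithm learns the baseline. It also replaces the limit of $k$ intervals by a price $\lambda$ for each interval.

> **Algorithm 2: PartiRisk**
>
> **Require:** $k$, a learner $\mathcal S$, a budget $N\ge2$, and $\delta\in(0,1/2)$.
>
> **Stage 1: Learn the strata.**
>
> 1. Run $\mathcal S$ with $\lfloor N/2\rfloor$ labels to obtain a classifier $\widehat h$. Use baseline (2) with $\eta_0=\widehat h$.
>
> **Stage 2: Estimate the penalized errors.**
>
> 2. Use $\lceil k/N\rceil$ equal blocks and $S=\lceil2\log_2N\rceil$. Let $\Lambda=\{j/(kN):j=1,\dots,N\}$.
> 3. For $\lambda\in\Lambda$, let $V_\lambda$ be the target with $\psi_i(z)=\lambda\max\{z,0\}$, with $\chi_i(t)=\lambda t$ on the first cell of each block, and with $\chi_i=0$ elsewhere.
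> 4. Let $R$ be the smallest odd integer at least $8\log(N/\delta)$. Run SeamSampler independently $R$ times with budget $\lfloor N/(2R)\rfloor$, using each run for every $\lambda$. Let $\widetilde V_\lambda$ be the median estimate.
>
> **Output:** $\widehat\nu_{\rm PR}=\max_{\lambda\in\Lambda}(\widetilde V_\lambda-\lambda k)$.

**Theorem 3.** *For every distribution and every learner $\mathcal S$, with probability at least $1-\delta$,*
$$(\widehat\nu_{\rm PR}-\nu)^2\le C\,\frac{\mathrm{er}(\widehat h)\,\log^4N\,\log(N/\delta)}{N}+\frac{C}{N^2}.$$
*If $\mathcal S$ minimizes the empirical error over $\mathcal C_k$ on a random sample, then with probability at least $1-2\delta$,*
$$(\widehat\nu_{\rm PR}-\nu)^2=\tilde O\Big(\frac{\min\{1,\ \nu+k/N\}}{N}\Big).$$

*Result Intuition.* A test set of size $N$ measures the error of $\widehat h$ with variance at most $\mathrm{er}(\widehat h)/N$. PartiRisk measures the error of the unknown best classifier with nearly that accuracy. The learner may be active. With empirical risk minimization, all labels can be requested in one batch.

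*Proof Sketch.* The best error is convex in the number of intervals, so $\nu$ can be recovered from the penalized errors. Dividing the line into blocks and cells changes the answer by $O(1/N)$. Theorem 1 then applies with $\Sigma=\mathrm{er}(\widehat h)$.

In the *pool model* of the earlier papers, the distribution of $X$ is unknown, and labels can be requested only within an unlabeled sample.

**Corollary 1 (Unions of Intervals, Pool Model).** *For $\varepsilon\in(0,1/2)$, one can estimate $\nu$ to within $\varepsilon$, with probability $2/3$, using $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ labels from a pool of $O(k/\varepsilon^2)$ points. For small $\varepsilon$ and $k\ge\varepsilon^{-3}$, every algorithm needs $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ labels.*

**Corollary 2 (Lipschitz Regression).** *Let $(X,Y)$ have any distribution on $[0,1]^2$, and let $L>0$. Let $\nu_L$ be the smallest risk of an $L$-Lipschitz function $[0,1]\to[0,1]$ under absolute or squared loss. One can estimate $\nu_L$ to within $\varepsilon\in(0,1/2)$, with probability $2/3$, using $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ labels from a pool of $O((1+L)/\varepsilon^2)$ points.*

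For absolute loss, this also improves the pool size $O(L\varepsilon^{-4}\log(1/\varepsilon))$ of Backurs, Blum and Gupta.

Finally, both terms in the rate of Theorem 3 are necessary.

**Theorem 4 (Lower Bound for PartiRisk).** *For all $k,N\ge1$, $v\in(0,1/2]$ and every estimator $\widehat\nu$, there is a distribution with $X$ uniform and $\nu\le v$ under which*
$$(\widehat\nu-\nu)^2\ge c\min\Big\{v^2,\ \frac{\min\{1,\ v+k/N\}}{N}\Big\}$$
*with probability at least $0.4$.*

Clipping $\widehat\nu_{\rm PR}$ to $[0,v]$ attains this rate up to powers of $\log N$.

## 5 Illustration

We give an analytic example and report no experiments. Suppose $k=\sqrt N$ and $\nu=N^{-1/2}$. Ignoring logarithms, the guaranteed absolute errors are:

| Method | Error |
|---|---|
| Blum and Hu's bound | $N^{-1/6}$ |
| Training error, by the usual VC bound | $N^{-1/2}$ |
| Stage 2 with a constant classifier | $N^{-1/2}$ |
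| PartiRisk | $N^{-3/4}$ |

Only the last bound is of smaller order than $\nu$ itself. The gain over the third row comes from the learned strata.

## Appendix

### Proofs

We use the following standard facts. The $\epsilon_j$ are independent uniform signs.

**(F1) Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent $Z_j$,
$$\mathbb E\sup_a\Big|\sum_j(a(Z_j)-\mathbb Ea(Z_j))\Big|^2\le4\,\mathbb E\sup_a\Big|\sum_j\epsilon_ja(Z_j)\Big|^2.$$
If each $\varphi_j$ is 1-Lipschitz with $\varphi_j(0)=0$, then for bounded $T\subset\mathbb R^m$,
$$\mathbb E\sup_{t\in T}\Big|\sum_j\epsilon_j\varphi_j(t_j)\Big|^2\le4\,\mathbb E\sup_{t\in T}\Big|\sum_j\epsilon_jt_j\Big|^2.$$

**(F2) Learning bounds** (Boucheron, Bousquet and Lugosi, 2005; van der Vaart and Wellner, 1996). With $n$ random labeled points, empirical risk minimization over $\mathcal C_k$ has error at most $2\nu+C(k\log(2n)+\log(1/\delta))/n$ with probability $1-\delta$. The expected supremum of the absolute difference between empirical and true risks is at most $C\sqrt{k/n}$ over $\mathcal C_k$. For the class in Corollary 2, Dudley's entropy bound gives $C\sqrt{(1+L)/n}$.

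**(F3) Le Cam's method** (Tsybakov, 2009, Chapter 2). Suppose two priors give transcripts with Kullback–Leibler divergence at most $1/25$. Suppose that, with probability at least $0.98$ each, they place $\nu$ in two subsets of $[0,v]$ at distance $2\Delta$. Then every estimator errs by at least $\Delta$, with probability at least $0.4$, on some instance with $\nu\le v$. The constant follows from Pinsker's inequality, since $(1-\sqrt{1/50})/2-0.02>0.4$.

Theorem 1 rests on two lemmas. For a node $P$ with two halves, let $\mathcal D_P$ contain the vectors $d\in[-1,1]^P$ that, on each half, do not change sign and have absolute value nondecreasing toward the middle of $P$.

**Lemma 1.** *Let $P$ have two halves. There are $g^1,g^2\in[0,1]^P$, determined by $f$ and the penalties, with the following property. For any continuous convex costs $\phi$, put $\xi(h)=\sum_{i\in P}(\phi_i-f_i)(h_i)$. Then*
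$$|\Gamma_P(\phi)-\Gamma_P(f)|\le\max_{g\in\{g^1,g^2\}}\ \sup_{\substack{d\in\mathcal D_P\\ g-d\in[0,1]^P}}|\xi(g)-\xi(g-d)|.$$

*Proof.* Number the cells $1,\dots,2n$. Let $A_\phi$ be the objective defining $\mathrm{val}_P(\phi)$ without the middle penalty $\Psi(h)=\psi_n(h_{n+1}-h_n)$. Then
$$\Gamma_P(\phi)=\min(A_\phi+\Psi)-\min A_\phi.$$

Take $g,h$ at which $A_\phi$ is finite, and put $e=g-h$. If $e_n\ge0$, define on the left half
$$d_i=\max\Big\{0,\ \min_{i\le j\le n}e_j\Big\}.$$
Then $d_n=e_n$, and each $d_i$ lies between $0$ and $e_i$. If $d_{i+1}>d_i$, then $d_{i+1}\le e_{i+1}$ and $d_i=\max\{0,e_i\}\ge e_i$. Hence each increment $d_{i+1}-d_i$ lies between $0$ and $e_{i+1}-e_i$. If $e_n<0$, apply this construction to $-e$ and negate it. Use the mirror construction on the right half.

We obtain $d\in\mathcal D_P$ with $h+d$ and $g-d$ in $[0,1]^P$. On the two middle cells, $h+d$ equals $g$ and $g-d$ equals $h$.

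For a convex function $\varphi$ and $z$ between $0$ and $y-x$, we have $\varphi(x+z)+\varphi(y-z)\le\varphi(x)+\varphi(y)$. Applying this to every term of $A_\phi$ gives
$$A_\phi(h+d)+A_\phi(g-d)\le A_\phi(h)+A_\phi(g).$$
Since $A_\phi=A_f+\xi$, it follows that
$$A_\phi(h+d)+A_f(g-d)\le A_\phi(h)+A_f(g)+\xi(g)-\xi(g-d).\tag{3}$$

First let $g=g^1$ minimize $A_f+\Psi$, and let $h$ minimize $A_\phi$. Adding $\Psi(h+d)=\Psi(g)$ to (3) gives $\Gamma_P(\phi)-\Gamma_P(f)\le\xi(g)-\xi(g-d)$.

Next let $g=g^2$ minimize $A_f$, and let $h$ minimize $A_\phi+\Psi$. Adding $\Psi(g-d)=\Psi(h)$ gives $\Gamma_P(f)-\Gamma_P(\phi)\le\xi(g)-\xi(g-d)$. ∎

**Lemma 2.** *Let $\sigma_P^2=\mathbb E[\rho^2\mid U\in P]$. For every node $P$ and $m\ge0$,*
$$\mathbb E\big(\Gamma_P(f^m)-\Gamma_P(f)\big)^2\le C\,\frac{w(P)^2\sigma_P^2}{\max\{m,1\}}.$$

*Proof.* Define $\xi$ with $\phi=f^m$. For a single cell, the difference is at most $\sup_t|\xi(t)|$. Otherwise Lemma 1 applies. If $m=0$, then $|\xi|\le w(P)\sigma_P$ everywhere, which proves the claim in both cases.

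Let $m\ge1$, and suppose $P$ has two halves. Fix $g\in\{g^1,g^2\}$. This vector does not depend on the sample. Let $I_j$ be the cell containing $U_j$, and write $\rho_j=\rho(U_j,Y_j)$. Extend $r$ to all real $t$ by clipping $t$ to $[0,1]$. The map
$$z\mapsto r(g_{I_j},U_j,Y_j)-r(g_{I_j}-z,U_j,Y_j)$$
vanishes at zero and is $2\rho_j$-Lipschitz. By (F1),
$$\mathbb E\sup_d|\xi(g)-\xi(g-d)|^2\le\frac{64\,w(P)^2}{m^2}\,\mathbb E\sup_{d\in\mathcal D_P}\Big|\sum_j\epsilon_j\rho_jd_{I_j}\Big|^2.$$

On each half, $d$ is a convex combination of zero and signed indicators of intervals that end at the middle. Order the sample points in each half outward from the middle. The last supremum, before squaring, is then at most the sum of the two maximal absolute partial sums of $\epsilon_j\rho_j$. Conditionally on the sample, Doob's inequality bounds its second moment by $8\sum_j\rho_j^2$. This has expectation $8m\sigma_P^2$. Summing over the two choices of $g$ proves the claim.

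For a single cell, use $|\xi(t)|\le|\xi(0)|+|\xi(t)-\xi(0)|$. The first term has second moment at most $w(P)^2\sigma_P^2/m$. The preceding argument, with constant $d$, bounds the supremum of the second. ∎

**Proof of Theorem 1.** If $D=0$, no labels are used and $N+1\le S+1\le\kappa$. The claim follows from $|V^0-V|\le\mathbb E\rho\le\sqrt\Sigma$.

Otherwise put $M=2^{D-1}$. Each pair $(s,l)$ uses $M$ labels, so the budget is respected. We have $S+1\le\kappa$ and $D\le\kappa$. Maximality of $D$ gives $M\ge(N+1)/(4\kappa^2)$. At every depth,
$$\sum_Pw(P)=1,\qquad\sum_Pw(P)\sigma_P^2=\Sigma.\tag{4}$$

Telescoping over levels and applying (1) to $f^0$ gives $\mathbb E\widehat V=\sum_{\text{nodes }P}\mathbb E\Gamma_P(f^M)$. By (1), Lemma 2, (4) and Cauchy–Schwarz,
$$|\mathbb E\widehat V-V|\le C\sum_{\text{nodes }P}\frac{w(P)\sigma_P}{\sqrt M}\le C(S+1)\sqrt{\Sigma/M}.$$

For the variance, compare both terms of a record with $\Gamma_P(f)$. By Lemma 2 and (4), a record at level $l$ has second moment at most $C\Sigma/m_l$. There are $M/m_l$ such records at each depth, so $\mathrm{Var}(\bar\Delta_{s,l})\le C\Sigma/M$. By independence, $\mathrm{Var}(\widehat V)\le C(S+1)D\Sigma/M$. The mean squared error is therefore at most $C\kappa^2\Sigma/M\le C\kappa^4\Sigma/(N+1)$. ∎

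**Proof of Theorem 2.** On interval $i$, let $\Pr(Y=1)=(1+\mu_i)/2$. The Bayes classifier belongs to $\mathcal C_k$, so $\nu=\frac12-\frac1{2k}\sum_i|\mu_i|$.

Put $J=\lfloor\frac14\log_2N\rfloor$ and $\theta=c_0\sqrt{J/N}$, for a small constant $c_0$. For $j=1,\dots,J$, let $\tau_j$ be uniform on $\{\pm2^{-j}\}$, and let $a_j=\theta2^j/J$. Draw the $\mu_i$ independently from one of
$$\pi_0=\frac12\delta_0+\frac1{2J}\sum_j\tau_j,\qquad\pi_1=\pi_0+\sum_ja_j(\tau_j-\delta_0).$$
For large $N$ we have $\sum_ja_j\le1/4$, so $\pi_1$ is a probability measure and $\pi_1\ge\pi_0/2$. The two means of $\nu$ differ by $\theta/2$. Both variances are at most $1/k=o(\theta^2)$. By Chebyshev's inequality and (F3), it remains to bound the divergence. As in Lee and Valiant (2021), we first treat a single adaptively sampled coin.

*One interval.* Encode its labels as signs, with partial sums $W_t$. Stop this stream at a stopping time $T\le N$. Let $Q$ be the law of the stopped stream when $\mu=0$. Let $Q_j$ be its law when $\mu\sim\tau_j$, and put $q_j=dQ_j/dQ$. The densities under the two priors satisfy
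$$p_0=\frac1{2J}\sum_j(1+q_j),\qquad p_1=p_0+\sum_ja_j(q_j-1)\ge p_0/2.$$
Write $H_j^2=\mathbb E_Q(\sqrt{q_j}-1)^2$. Since $\sum_j(\sqrt{q_j}+1)^2\le4Jp_0$, Cauchy–Schwarz gives
$$\mathrm{KL}(p_0\|p_1)\le2\,\mathbb E_Q\frac{(p_1-p_0)^2}{p_0}\le\frac{8\theta^2}J\sum_j4^jH_j^2.\tag{5}$$

Let $\bar H_j^2$ be the corresponding squared Hellinger distance for the stream stopped at $\min\{T,4^j\}$. The two stopped streams coincide outside $B=\{T>4^j\}$. The event $B$ is determined by the shorter stream, so $Q_j(B)\le2Q(B)+2\bar H_j^2$. Hence
$$H_j^2\le\bar H_j^2+Q(B)+Q_j(B)\le3\bar H_j^2+3Q(T>4^j).$$

Under $Q_j$, the conditional mean of the next sign is $z_t=\mu\tanh(W_t\,\mathrm{artanh}\,\mu)$ with $\mu=2^{-j}$. Thus $|z_t|\le\min\{1/2,\,2\mu^2|W_t|\}$. The divergence of a fair sign from this prediction is $-\frac12\log(1-z_t^2)\le z_t^2$. Squared Hellinger distance is at most KL divergence, so the chain rule yields
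$$\bar H_j^2\le4\cdot16^{-j}\,\mathbb E_Q\sum_{t<\min\{T,4^j\}}W_t^2.$$
Put $x_t=W_t^2/(t+1)$. Summing the geometric series gives
$$\sum_j4^jH_j^2\le4\,\mathbb E_QT+16\,\mathbb E_Q\sum_{t<T}x_t.$$

For fair signs, $\mathbb E[W_{t+1}^4\mid W_t]=W_t^4+6W_t^2+1$. The conditional expected increment of $W_t^4/(t+1)$ is therefore at most
$$-x_t^2/2+6x_t+1\le26-x_t.$$
This process is nonnegative and starts at zero. Optional stopping gives $\mathbb E_Q\sum_{t<T}x_t\le26\,\mathbb E_QT$. Since $p_0\ge1/2$, (5) now implies
$$\mathrm{KL}(p_0\|p_1)\le C\theta^2\,\mathbb E_{\pi_0}T/J.\tag{6}$$

*All intervals.* The log-likelihood ratio of the transcript is a sum over intervals. Condition on the estimator's randomness and on all streams except stream $i$. The number of requests in interval $i$ is then a stopping time for that stream, so (6) applies. Summing over $i$ bounds the total divergence by $C\theta^2N/J=Cc_0^2$. This is at most $1/25$ for small $c_0$. ∎

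The next lemma links the penalized errors to $\nu$. Its convexity step is a known property of optimal segmentations (see Csűrös, 2004), which we prove for completeness.

**Lemma 3.** *In Algorithm 2, $\big|\max_{\lambda\in\Lambda}(V_\lambda-\lambda k)-\nu\big|\le2/N$.*

*Proof.* Let $\nu'_j$ be the best error of a union of at most $j$ intervals made of whole cells. There are at least $kN$ equal cells. Rounding each endpoint to the nearest cell boundary shows that $\nu\le\nu'_k\le\nu+1/N$.

We claim that $2\nu'_j\le\nu'_{j-1}+\nu'_{j+1}$. Take optimal labelings for $j-1$ and $j+1$. If the second has at most $j$ intervals, the claim is immediate. Otherwise, pad both with zeros at the ends. Scan from left to right, tracking the number of changes in the second minus the number in the first. This difference goes from $0$ to at least $4$ in steps of at most one, so it equals $2$ at some cell. By parity, the labelings agree there. Exchanging their tails gives two labelings with at most $j$ intervals each and the same total error. This proves the claim.

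Put $G(\lambda)=\min_j(\nu'_j+\lambda j)$. Then $G(\lambda)-\lambda k\le\nu'_k$. By convexity, equality holds at $\lambda^*=\nu'_k-\nu'_{k+1}$, which lies in $[0,1/k]$. Since $G$ is nondecreasing, rounding $\lambda^*$ up to $\Lambda$ gives
$$\nu'_k-1/N\le\max_{\lambda\in\Lambda}(G(\lambda)-\lambda k)\le\nu'_k.$$

The objective defining $V_\lambda$, evaluated at $h$, is the average of its values at $\mathbf 1\{h>t\}$ over $t\in[0,1]$. It therefore has a binary minimizer. For binary $h$, it charges $\lambda$ for each interval within each block. There are fewer than $k/N$ internal block boundaries, and $\lambda\le1/k$. Thus $G(\lambda)\le V_\lambda\le G(\lambda)+1/N$. Combining the three estimates proves the lemma. ∎

**Proof of Theorem 3.** Condition on Stage 1, so that $\Sigma=\mathrm{er}(\widehat h)$. In each run, $\kappa\le C\log N$, and the budget plus one exceeds $N/(2R)$. By Theorem 1 and Markov's inequality, a run estimates a given $V_\lambda$ with squared error at most $C\Sigma R\log^4N/N$, with probability at least $3/4$.

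By Hoeffding's inequality, the median violates this bound with probability at most $e^{-R/8}\le\delta/N$. A union bound over $\Lambda$, together with Lemma 3, proves the first claim. The second follows from (F2) and $\mathrm{er}(\widehat h)\le1$. ∎

**Proof of Corollary 1.** Draw $Ck/\varepsilon^2$ points and regard their labels as fixed but hidden. By (F2), the best error under their empirical distribution is within $\varepsilon/2$ of $\nu$ with probability $5/6$. The marginal of this distribution is known. A request at $x$ is simulated by labeling a uniformly chosen pool point with $X=x$. Apply Theorem 3 with $\delta=1/6$.

For the lower bound, our request model can simulate any pool algorithm. Apply Theorem 2 with $N=\lfloor c\,\varepsilon^{-2}\log(1/\varepsilon)\rfloor$. ∎

**Proof of Corollary 2.** By (F2) and the preceding pool argument, we may assume that the marginal is known.

Place cuts on the $X$-axis at spacing $N/L$. By averaging over offsets, we can choose them so that $X$ is within $1/L$ of a cut with probability at most $2/N$. If $h$ is $L$-Lipschitz between cuts, then $\min\{h(x),L\cdot\mathrm{dist}(x,\text{cuts})\}$ is globally $L$-Lipschitz. It differs from $h$ only within $1/L$ of a cut. Optimizing separately between cuts therefore changes $\nu_L$ by at most $2/N$.

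Use the corresponding intervals of $U$ as blocks, with $S=\lceil2\log_2N\rceil$. Let $x_i$ be the value of $F^{-1}$ at the midpoint of cell $i$. An $L$-Lipschitz function has total variation at most $N$ within a block, and both losses are 2-Lipschitz. Replacing $X$ by the representative of its cell thus changes the risk by at most $2N/2^S\le2/N$.

The feasible predictions within a block are exactly those with $|h_{i+1}-h_i|\le L(x_{i+1}-x_i)$. Let $\psi_i$ be zero when this constraint holds and infinite otherwise, and let $\chi_i=0$. Then $|V-\nu_L|\le4/N$. Assumption 1 holds with $b=0$ and $\rho=1$. Theorem 1 gives mean squared error $O(\log^4N/N)$, and Markov's inequality finishes the proof. ∎

**Proof of Theorem 4.** Put $K=\min\{k,N\}$. It suffices to prove separate lower bounds of orders $\min\{v,\sqrt{v/N}\}$ and $\min\{v,\sqrt K/N\}$ on the absolute error.

*The noise term.* Let $Y$ be independent of $X$ with mean $v/2$ or $v/2+a$, where $a=\frac1{10}\min\{v,\sqrt{v/N}\}$. In each case, $\nu$ equals this mean. The transcripts have divergence at most $4Na^2/v\le1/25$, so (F3) applies.

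*The complexity term.* If $K<1600$, the first bound suffices, because $\min\{v,\sqrt{v/N}\}\ge\min\{v,1/N\}$. Otherwise, set
$$\gamma=10/\sqrt K\le1/4,\qquad q=\big\lceil\max\{10^7N/K,\ \gamma/v\}\big\rceil.$$
Divide $[0,1]$ into $2k$ equal slots. Divide the left half of each slot into $q$ pieces of width $\omega=1/(4kq)$. Independently in each slot, with probability $p$, label one uniformly chosen piece $1$. Label everything else $0$. The two priors use $p=1/2$ and $p=1/2+\gamma$.

If $Z$ slots contain a positive piece, then $\nu=\omega\max\{Z-k,0\}$. Covering $\min\{Z,k\}$ positive pieces attains this value. Conversely, a classifier with error less than $\omega$ in such a slot must predict $1$ somewhere in the piece and $0$ somewhere in the right half. It therefore ends an interval in that slot, which can happen in at most $k$ slots.

By Chebyshev's inequality, $|Z-2kp|\le\gamma k/2$ with probability at least $0.98$. On this event, the two priors give, respectively,
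$$\nu\le\frac{\gamma}{8q}\qquad\text{and}\qquad\frac{3\gamma}{8q}\le\nu\le\frac{5\gamma}{8q}\le v.$$

A request is informative only if it examines a new piece in a slot where no positive piece has been found. After $j\le q-1$ negative pieces in that slot, it returns $1$ with probability $\alpha(p)=p/(q-pj)$. We have $1/(2q)\le\alpha(1/2)\le1/2$, and $0\le\alpha'(p)\le16/q$ for $p\le3/4$. Each request thus contributes divergence at most
$$\frac{(16\gamma/q)^2}{\alpha(1/2)(1-\alpha(1/2))}\le\frac{1024\gamma^2}q.$$
The total is less than $1/25$. By (F3), the error is at least $\gamma/(8q)\ge c\min\{v,\sqrt K/N\}$ with probability at least $0.4$. ∎

### Additional Notes

**Note 1 (Deterministic labels).** The lower bounds persist when $Y$ must be a function of $X$, with $0.39$ in place of $0.4$. Refine each hard instance into many equal pieces and fix one independently drawn label on each. Requests to this function can be simulated by remembering earlier answers. As the pieces shrink, its best error converges in probability to the original $\nu$, by the uniform law of large numbers for $\mathcal C_k$.

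**Note 2 (What remains open).** A factor $\log^4(1/\varepsilon)$ separates the bounds in Corollary 1. Lemma 1 requires convexity in an ordered prediction, so our results do not cover three or more unordered classes under zero-one loss.
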